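# Two kinds of dissimilarity behind consistent clustering of time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistent algorithms for clustering time series are usually built from a pairwise distance, although the definition of consistency mentions none. We ask whether this is forced. The target clustering may be given by any Borel equivalence relation, and the number of clusters is known. We show that if some algorithm consistently clusters up to four series, then single linkage with a suitable dissimilarity consistently clusters any number of them. The dissimilarity can be taken to be of one of two kinds: it tends to zero within clusters and stays positive between them, or it stays bounded within clusters and diverges between them. Under a mild non-degeneracy condition, online clustering is possible exactly when the first kind exists. These equivalences hold for consistency on all typical sample paths, with no assumptions on the processes, and for almost sure consistency whenever the distributions can be estimated uniformly. As consequences, we exhibit stationary ergodic problems that are solvable offline but not online, and solvable for two clusters but not for three.

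**Keywords:** Clustering, Time-Series, Consistency, Online Learning, Single Linkage

## 1. Introduction

Most clustering methods begin by choosing a way to compare two data points. For time series, Ryabko (2010a) and Khaleghi, Ryabko, Mary and Preux (2016) define success without such a choice: an algorithm is consistent if it settles on the target partition as the series grow. They group stationary ergodic series by distribution, offline and online, when the number of clusters is known.

Their algorithms nevertheless rest on a distance. In their closing discussion, Khaleghi et al. observe that the definition does not call for one, and suggest other approaches. Their online algorithm raises a related point. It calls the offline algorithm as a subroutine, but it also uses the numerical values of the distance. This suggests the following question: *must every consistently solvable clustering problem be solvable by pairwise comparisons, and does the online setting demand more of these comparisons than the offline one?*

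The answer is not evident. An algorithm that knows the number of clusters need not be able to decide anything about a pair of series taken alone. It also promises nothing about a subsample that misses a cluster.

### 1.1 Problem setup

A clustering problem is a set of process distributions together with an equivalence relation, which says which distributions belong together. Equality is one example. Having the same support, or agreeing up to a change of sampling rate, are others. Offline, finitely many series are observed. Online, new series keep arriving while the old ones grow. The dependence between the series is arbitrary.

Call a pairwise statistic *vanishing* if it tends to 0 on equivalent pairs and stays away from 0 on the others. Call it *diverging* if it stays bounded on equivalent pairs and tends to infinity on the others.

### 1.2 Results

Recall that an $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of one. In the topology of the distributional distance we obtain the following classification.

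| Setting | Solvable iff the relation is | Dissimilarity |
|---|---|---|
| Offline, known number of clusters | $F_\sigma$ **or** $G_\delta$ | diverging or vanishing |
| Online, known number of clusters | $G_\delta$ | vanishing |
| Unknown number of clusters | $F_\sigma$ **and** $G_\delta$ | both |

The first two rows are the main results (Theorems 10 and 11). The second assumes that some equivalence class is not closed, and this assumption cannot be dropped. The third is a version of known testing criteria, included for comparison.

The topological conditions are necessary even for weak consistency on independent series. We prove their sufficiency, for strong consistency under arbitrary dependence, for *regular* problems. These include all models with a known mixing rate. They also include all problems in which success is required on a specified set of typical paths, which covers the general ergodic framework. Online, we also extract a vanishing dissimilarity with no regularity assumption, from any strongly consistent algorithm that tolerates finite transients (Theorem 13).

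Two separations follow. The rotation processes used in the experiments of Khaleghi et al. can be clustered up to sampling rate offline, but not online. Also, solvability for two clusters, and in particular of the three-sample problem, does not imply solvability for three clusters.

### 1.3 Methodology and algorithms

The algorithms are single linkage and a simplified form of the online method of Khaleghi et al. The main work lies in the converses. If a relation is neither $F_\sigma$ nor $G_\delta$, we construct four distributions depending on a parameter, such that the first two are equivalent exactly when the last two are not. A counting argument selects some of them for which the number of clusters is uninformative. Online, late arrivals take over the role of the second pair.

### 1.4 Related Work

The distributional distance and the telescope distance of Ryabko and Mary (2012) give vanishing dissimilarities. Ryabko (2010b) shows that ergodic processes admit no consistent two-sample test, and Ryabko and Ryabko (2010) solve the three-sample problem. These results concern one particular target. Ryabko (2017) studies clustering by mutual independence, where the target is not determined by the marginal distributions and so lies outside our setting.

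Topological criteria for deciding between two hypotheses are due to Dembo and Peres (1994) and, for deterministic data, are developed by Kelly (1996). Boeken et al. (2026) prove that two hypotheses about i.i.d. data admit a consistent finite-precision test exactly when both are relatively $F_\sigma$. This corresponds to the last row of the table, and Lemma 8 adapts the standard construction from that literature.

The closest work on general equivalence relations is by Rossegger, Slaman and Steifer (2024). Their learner must find a point equivalent to a given one in an infinite list of references, and uniform learnability corresponds to $F_\sigma$. Knowing the number of clusters is a different promise, and online it leads to the dual class.

Our main external tool is a theorem of Kechris, Louveau and Woodin (1987). Selecting which of two pairs is equivalent is analogous to the selection property of Jockusch (1968). The proof of Theorem 13 is a probabilistic form of the locking-sequence argument of Blum and Blum (1975). The success of linkage under strict separation is well known (Balcan et al., 2008).

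### 1.5 Organization

Sections 2 and 3 fix the notation and the protocol. Section 4 proves the classification. Section 5 applies it to ergodic processes, and Section 6 lists what remains open.

## 2. Preliminaries

A *cell of depth $n$* is the set of sequences in $\mathbb R^\infty$ whose first $n$ entries lie in a given half-open dyadic cube of side $2^{-n}$. Give $\mathbb R^\infty$ the topology generated by the cells. Cells are clopen, and every open set is a countable disjoint union of cells. This topology has the usual Borel sets. It is Polish, since binary expansion identifies the space with a $G_\delta$ subset of a countable product of countable discrete spaces.

Enumerate the cells as $B_1,B_2,\dots$. On the set $\mathcal P$ of all process distributions, stationary or not, we use the distributional distance in the form
$$d(\rho,\rho')=\sum_{i\ge1}2^{-i}|\rho(B_i)-\rho'(B_i)|.$$
It induces the weak topology associated with the cell topology, so $\mathcal P$ is Polish (Kechris, 1995, Theorem 17.23). The map sending a sequence to its point mass is a topological embedding.

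Throughout, algorithms and statistics have *finite precision*: on each finite input, the output is determined by finitely many binary digits of the entries. The number of digits may depend on the input. For integer-valued series this is no restriction.

**Lemma 1** *Run an algorithm on finitely many independent series of fixed lengths. The probability of any set of outputs is a continuous function of their distributions.*

**Proof** The event and its complement are countable disjoint unions of products of cells. Both probabilities are therefore lower semicontinuous, and they sum to 1. ■

Let $\mathcal C=\{0,1\}^{\mathbb N}$, and let $Q\subset\mathcal C$ consist of the sequences with finitely many ones.

**Lemma 2** *Let $Y$ be an analytic subset of a Polish space. If $R\subset Y$ is relatively Borel but not relatively $F_\sigma$, then there is a continuous $f:\mathcal C\to Y$ such that $f(a)\in R$ if and only if $a\notin Q$.*

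**Proof** The Kechris–Louveau–Woodin theorem (Kechris, 1995, Theorem 21.22) states the following. Let $A,B$ be disjoint subsets of a Polish space, with $A$ analytic, and suppose that no $F_\sigma$ set contains $A$ and misses $B$. Then $A\cup B$ contains a Cantor set in which the points of $B$ form a countable dense subset.

Apply this to $A=R$ and $B=Y\setminus R$. It remains to use the classical fact that any countable dense subset of a Cantor set is carried onto any other by a homeomorphism. ■

## 3. Clustering protocol

**Definition 3 (Problem)** *A clustering problem is an analytic set $Z\subset\mathcal P$ with an equivalence relation $\sim$ whose graph $E$ is Borel in $Z^2$.*

Every Borel set is analytic. Topological terms will always be relative to $Z$ or $Z^2$.

The series $\mathbf x_1,\mathbf x_2,\dots$ have distributions $\rho_1,\rho_2,\ldots\in Z$ and an arbitrary joint distribution. The ground truth puts $i$ and $j$ together when $\rho_i\sim\rho_j$. It has a finite number $\kappa$ of clusters, which is given to the algorithm except in Section 4.3.

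**Offline Setting.** There are $N$ series, and an initial segment of each is observed.

**Online Setting.** There are infinitely many series. At time $t$ the algorithm has seen $n_i(t)$ entries of $\mathbf x_i$ for each $i\le N(t)$. These functions, called the *schedule*, are non-decreasing and tend to infinity.

**Definition 4 (Consistency; Khaleghi et al., 2016)** *An offline algorithm is strongly consistent if almost surely it outputs the ground truth once the shortest segment is long enough. It is weakly consistent if the probability of this output tends to 1. Online, the same is required, as $t\to\infty$, of the restriction of the output to each fixed finite set of indices.*

**Definition 5 (Regular problem)** *A problem is regular if there are $\mathcal P$-valued estimators $\hat\rho_n$, based on $n$ entries, with $\sup_{\rho\in Z}\mathbb E_\rho\, d(\hat\rho_n,\rho)\to0$.*

Stationary processes whose $\alpha$-mixing coefficients have a common bound tending to 0 give regular problems, since the frequency of each cell then has variance tending to 0 uniformly.

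**Remark 6 (Pathwise problems)** Arbitrary dependence is usually handled by assigning to each distribution a probability-one set of typical sequences, and proving success on every tuple of typical sequences. Suppose the typical sequences form an analytic set on which the target relation is Borel. Taking $Z$ to be their point masses gives a *pathwise problem*, and its solution is strongly consistent for the original problem.

*Every pathwise problem is regular.* Indeed, let $\hat\rho_n$ be the point mass at a fixed point of the observed cell of depth $n$. Its error is at most the total weight of the cells of depth greater than $n$. No rate of convergence of frequencies is involved.

**Definition 7 (Dissimilarities)** *A dissimilarity is a sequence of symmetric statistics $D_n:\mathbb R^n\times\mathbb R^n\to[0,\infty)$. Consider two series with distributions $\rho,\rho'\in Z$. The dissimilarity is*

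- *vanishing if $D_n\to0$ when $\rho\sim\rho'$, and $\liminf D_n>0$ otherwise;*
- *diverging if $\sup_n D_n<\infty$ when $\rho\sim\rho'$, and $D_n\to\infty$ otherwise.*

*These properties must hold almost surely, for all $\rho,\rho'$ and every joint distribution. The triangle inequality is not required.*

## 4. Main Theoretical Results

We begin with one lemma for constructing dissimilarities and one for proving impossibility.

**Lemma 8** *In a regular problem, let $R\subset Z^2$ be symmetric and $F_\sigma$. There is a dissimilarity $h_n\ge1$ that is almost surely bounded if $(\rho,\rho')\in R$, and almost surely tends to infinity otherwise. Consequently, there is a diverging dissimilarity if $E$ is $F_\sigma$, and a vanishing one if $E$ is $G_\delta$.*

**Proof** Write $R$ as an increasing union of closed symmetric sets $R_k$. Choose $n_1<n_2<\cdots$ such that the expected error of $\hat\rho_{n_j}$ is at most $4^{-j}$ throughout $Z$. By Markov's inequality and the Borel–Cantelli lemma, almost surely both series have error at most $2^{-j}$ for all large $j$.

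For $n_j\le n<n_{j+1}$, let $h_n$ be the least $k\le j$ such that some pair in $R_k$ is within $2^{-j}$ of the pair of estimates, in each coordinate. Put $h_n=j+1$ if there is no such $k$, and $h_n=1$ for $n<n_1$.

If $(\rho,\rho')\in R_k$, then eventually $h_n\le k$. If $(\rho,\rho')\notin R_k$, then it is at a positive distance from $R_k$, so eventually $h_n>k$. For the last statement, use $h_n$ with $R=E$, or $1/h_n$ with $R=Z^2\setminus E$. ■

**Lemma 9** *Let $U\subset\mathcal C$ be non-empty and clopen, and let $\rho_i:U\to Z$, $i\in I$, be continuous. Let $A_0\subset U$ be dense in $U$ and let $A_1\subset U$ be non-meagre. Suppose that*

1. *for each $a\in A_0\cup A_1$, the distributions $\rho_i(a)$ represent exactly $\kappa$ classes;*
2. *for some $i,j$, the relation $\rho_i(a)\sim\rho_j(a)$ holds everywhere on one of $A_0,A_1$ and nowhere on the other.*

*Then no algorithm given $\kappa$ is weakly consistent for independent series. This holds offline, with equal lengths, if $I$ is finite, and online, for any fixed schedule, if $I=\mathbb N$.*

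**Proof** Let $g_t(a)$ be the probability that, at time or length $t$, the algorithm treats $i,j$ in the way that is correct on $A_0$. Each $g_t$ is continuous by Lemma 1. Consistency would give $g_t\to1$ on $A_0$ and $g_t\to0$ on $A_1$. The closed sets $\bigcap_{t\ge m}\{g_t\le1/2\}$, $m\in\mathbb N$, would then cover $A_1$. One of them would have non-empty interior and hence meet $A_0$, a contradiction. ■

### 4.1 Offline Setting

**Algorithm 1** (single linkage). Truncate the series to the shortest length $n$, and compute $D_n$ for all pairs. Starting from singletons, repeatedly merge the two clusters that contain the closest pair not yet joined. Stop when $\kappa$ clusters remain.

**Theorem 10** *For a regular problem the following are equivalent.*

*(a) Some offline algorithm is weakly consistent for $N\le4$ independent series of equal lengths.*

*(b) $E$ is $F_\sigma$ or $G_\delta$.*

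*(c) There is a diverging or a vanishing dissimilarity.*

*(d) With some dissimilarity, Algorithm 1 is strongly consistent for all $N$ and $\kappa$, under arbitrary dependence.*

*Regularity is needed only for (b)⇒(c).*

**Proof** The implication (b)⇒(c) is Lemma 8. Under (c), almost surely and for large $n$, every dissimilarity within a target cluster is smaller than every dissimilarity between target clusters. Algorithm 1 then completes the target clusters before joining any two of them, which gives (d). Clearly (d)⇒(a).

Suppose now that (b) fails. Apply Lemma 2 to $Z^2\setminus E$ and to $E$. We obtain continuous maps $\rho_1,\dots,\rho_4:\mathcal C\to Z$ with
$$\rho_1(a)\sim\rho_2(a)\iff a\in Q,\qquad \rho_3(a)\sim\rho_4(a)\iff a\notin Q. \tag{1}$$
We have no control over equivalences between the two pairs, so the number of classes might reveal whether $a\in Q$. We therefore pass to a subfamily for which it does not.

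Let $\Pi(a)$ be the ground-truth partition of $\{1,2,3,4\}$. There are finitely many partitions. Hence, for some partition $\Pi_0$ and some non-empty clopen $U$, the set
$$A_0=\{a\in U\cap Q:\Pi(a)=\Pi_0\}$$
is dense in $U$. Since $U\setminus Q$ is non-meagre, so is
$$A_1=\{a\in U\setminus Q:\Pi(a)=\Pi_1\}$$
for some partition $\Pi_1$.

For $S\subset\{1,2,3,4\}$, let $\Delta(S)$ be the number of blocks of $\Pi_1$ meeting $S$ minus the number of blocks of $\Pi_0$ meeting $S$. By (1), $\Delta(\{1,2\})=1$ and $\Delta(\{3,4\})=-1$. Adding an index to $S$ increases each of the two counts by 0 or 1, so it changes $\Delta$ by at most 1. Therefore $\Delta(S)=0$ for some member $S$ of the sequence
$$\{1,2\},\quad\{1,2,3\},\quad\{1,2,3,4\},\quad\{2,3,4\},\quad\{3,4\}.$$
The family $(\rho_i)_{i\in S}$ satisfies the first condition of Lemma 9. It satisfies the second by (1), because $S$ contains $\{1,2\}$ or $\{3,4\}$. Thus (a) fails. ■

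### 4.2 Online setting

The next algorithm keeps the two ingredients of the online method of Khaleghi et al. (2016): a preference for early series, and a reward for well-separated centres. We assume $\kappa\ge2$.

**Algorithm 2.** At each time $t$ with $N(t)\ge\kappa$:

1. Put $D(i,j)=\min\{1,D_n(\mathbf x_i,\mathbf x_j)\}$, where $n=\min\{n_i(t),n_j(t)\}$.
2. Choose centres $c_1<\dots<c_\kappa\le N(t)$ maximizing the score $c_\kappa^{-1}\min_{k\ne l}D(c_k,c_l)$.
3. Assign every other series to its nearest centre.

**Theorem 11** *Consider a regular problem in which some equivalence class is not closed. The following are equivalent.*

*(a) For some fixed schedule, an online algorithm is weakly consistent for independent series with $\kappa\in\{2,3\}$.*

*(b) $E$ is $G_\delta$.*

*(c) There is a vanishing dissimilarity.*

*(d) With some dissimilarity, Algorithm 2 is strongly consistent for all $\kappa$ and all schedules, under arbitrary dependence.*

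*Regularity is needed only for (b)⇒(c), and the non-closed class only for (a)⇒(b).*

The additional assumption says that members of one class can imitate a member of another for arbitrarily long. It holds, for example, in any pathwise problem with at least two classes that are invariant under changing finitely many entries. A late arrival can then appear to supply a missing cluster and later turn out not to. Each such episode pushes the algorithm to revise the number of clusters among the earlier series.

**Proof** The implication (b)⇒(c) is Lemma 8, and (d)⇒(a) is clear.

Assume (c), and work on the probability-one event on which Definition 7 holds for all pairs of series. A fixed tuple with one centre from each cluster has a score with positive lower limit. So, for some $\gamma>0$, the maximal score eventually exceeds $\gamma$, which forces $c_\kappa<1/\gamma$. Among these finitely many tuples, those containing two equivalent centres have scores tending to 0. From some time on, the chosen centres therefore represent all clusters and have bounded indices. Each fixed series is then eventually assigned to the centre equivalent to it. This proves (d).

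For (a)⇒(b), we first construct *decoys*. Given a non-closed class $K$, choose $u_k\in K$ converging to some $w\in Z\setminus K$. For $i\ge1$ and $a\in\mathcal C$, put
$$v_i(a)=\begin{cases}u_k,&\text{if $k$ is the least index with $k\ge i$ and $a_k=1$},\\ w,&\text{if there is no such index.}\end{cases}$$
Each $v_i$ is continuous, because $u_k\to w$. If $a\notin Q$, all decoys lie in $K$. If $a\in Q$, they lie in $K\cup\{w\}$, and some equal $w$. Write $[w]$ for the class of $w$.

Suppose that $E$ is not $G_\delta$. Lemma 2 gives continuous maps $\rho,\rho':\mathcal C\to Z$ such that $\rho(a)\sim\rho'(a)$ exactly when $a\in Q$. There are two cases.

*Case 1: for some class $K$ and some non-empty clopen $U$, the set $A_0=\{a\in U\cap Q:\rho(a)\in K\}$ is dense in $U$.*

On $A_0$, both $\rho(a)$ and $\rho'(a)$ lie in $K$. On $U\setminus Q$, at least one does not. Exchanging the two maps if necessary, we may assume that
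$$A_1=\{a\in U\setminus Q:\rho'(a)\notin K\}$$
is non-meagre. Continuity of $\rho'$ and density of $A_0$ show that $K$ is not closed. Take its decoys and consider
$$u_1,\ \rho'(a),\ v_1(a),\ v_2(a),\ \dots$$
On $A_0$ the classes are $K$ and $[w]$, and the first two terms are equivalent. On $A_1$ the classes are $K$ and $[\rho'(a)]$, and the first two terms are not equivalent. Lemma 9 applies with $\kappa=2$.

*Case 2: for every class $K$, the set $\{a\in Q:\rho(a)\in K\}$ is nowhere dense.*

Take any non-closed class $K$ and its decoys. The set
$$A_0=\{a\in Q:\rho(a)\notin K\cup[w]\}$$
is dense in $\mathcal C$. For $a\notin Q$, the triple $\rho(a),\rho'(a),u_1$ represents two or three classes. One of these values, say $\kappa$, is taken on a non-meagre set $A_1\subset\mathcal C\setminus Q$. Consider
$$\rho(a),\ \rho'(a),\ u_1,\ u_1,\ u_1,\ \dots\qquad\text{if }\kappa=2,$$
$$\rho(a),\ \rho'(a),\ u_1,\ v_1(a),\ v_2(a),\ \dots\qquad\text{if }\kappa=3.$$
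The chosen family represents exactly $\kappa$ classes on both $A_0$ and $A_1$. Its first two terms are equivalent on $A_0$ and not on $A_1$. Lemma 9 applies again, so (a) fails. ■

**Remark 12** The non-closed class is needed. Take the i.i.d. Bernoulli($p$) processes, and identify $p$ with $p+1/2$ only for rational $p\in(0,1/2)$. This relation is $F_\sigma$ and not $G_\delta$, yet it can be clustered online.

To see this, surround the mean of the first $n$ entries of series $i$ by an interval of radius $\sqrt{\log(in+1)/n}$. By Hoeffding's inequality, almost surely only finitely many of all these intervals miss their parameter. Select the series whose current intervals are disjoint from those of all earlier series. Eventually these are exactly the first occurrences of the at most $2\kappa$ parameter values. Cluster them by Theorem 10, and attach every other series to the selected one with the nearest mean.

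We next remove regularity. For a finite word $\sigma$, let $\sigma*\mathbf y$ be the sequence $\mathbf y$ with its first $|\sigma|$ entries replaced by $\sigma$. Say that a problem *allows transients* if, whenever the distribution of $\mathbf y$ is in $Z$, that of $\sigma*\mathbf y$ is in $Z$ and in the same class. Any problem about ergodic processes extends to one that allows transients, since overwriting does not alter limiting frequencies. For the same reason, the algorithms of Khaleghi et al. remain consistent for the extension of their problem.

**Theorem 13** *A problem that allows transients, regular or not, has an online algorithm that is strongly consistent under arbitrary dependence if and only if it has a vanishing dissimilarity. For necessity it suffices to consider $\kappa=2$ and $N(t)=n_i(t)=t$.*

**Proof** Sufficiency was shown in Theorem 11. For necessity we may assume that there are inequivalent $\lambda_0,\lambda_1\in Z$.

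Consider the countably many lists $s=(\sigma_3,\dots,\sigma_m)$, $m\ge2$, of words with dyadic rational entries. Given sequences $\mathbf x,\mathbf y,\mathbf z$, run the algorithm with $\kappa=2$ on
$$\mathbf x,\ \mathbf y,\ \sigma_3*\mathbf y,\ \dots,\ \sigma_m*\mathbf y,\ \mathbf z,\ \mathbf z,\ \dots \tag{2}$$
Let $p_s^j(\mathbf x,\mathbf y)$ be the probability, for $\mathbf z$ drawn from $\lambda_j$, that the first two series are kept apart at all times $t>m$. The corresponding probability over finitely many times is continuous in $(\mathbf x,\mathbf y)$, by finite precision and dominated convergence. Thus $p_s^j$ is an infimum of continuous functions, and
$$W=\bigcup_s\{p_s^0\ge1/2\ \text{ and }\ p_s^1\ge1/2\}$$
is $F_\sigma$. Now let $(\mathbf x,\mathbf y)$ be random, with marginals $\rho,\rho'\in Z$, and draw $\mathbf z$ independently.

If $\rho\sim\rho'$, choose $j$ with $\lambda_j\not\sim\rho$. Then (2) has two clusters, so the first two series are eventually joined. Hence $p_s^j=0$ almost surely for every $s$, and $P(W)=0$.

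If $\rho\not\sim\rho'$, we claim that $P(W)=1$. Suppose that $P(W)=1-4\varepsilon$ with $\varepsilon>0$. For any list $s$ there is then a $j$ with $P(p_s^j<1/2)\ge2\varepsilon$. Consequently, for some $m'>m$, the algorithm joins the first two series of (2) at some time in $(m,m']$ with probability greater than $\varepsilon$.

By Fubini's theorem, this remains true for some fixed $\mathbf z$. By continuity, its first $m'$ entries can be taken dyadic rational. Extend $s$ by setting $\sigma_{m+1}=\dots=\sigma_{m'}$ equal to the word formed by these entries. The data seen up to time $m'$ are unchanged.

Starting from the empty list and repeating, we obtain a single input
$$\mathbf x,\ \mathbf y,\ \sigma_3*\mathbf y,\ \sigma_4*\mathbf y,\ \dots$$
with exactly two clusters. On each of infinitely many disjoint time intervals, the first two series are joined at some time with probability greater than $\varepsilon$. They are therefore joined infinitely often with probability at least $\varepsilon$. This contradicts strong consistency and proves the claim.

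The union $R$ of $W$ and its transpose also has probability 0 for equivalent pairs and 1 for the others. Apply Lemma 8 to $R$ in the space of all point masses. Then $1/h_n$ is a vanishing dissimilarity. ■

### 4.3 Unknown number $\kappa$ of clusters

**Theorem 14** *For a regular problem the following are equivalent: (a) equivalence of two independent series has a weakly consistent test; (b) $E$ is both $F_\sigma$ and $G_\delta$; (c) dissimilarities of both kinds exist; (d) strongly consistent clustering is possible without $\kappa$, offline and online.*

**Proof** Under (a), the probability $g_n(\rho,\rho')$ of declaring equivalence is continuous and converges to the indicator of $E$. Thus $E=\bigcup_m\bigcap_{n\ge m}\{g_n\ge1/2\}$, and its complement has the same form with the inequality reversed. This gives (b), and Lemma 8 gives (c).

The product of a vanishing and a diverging dissimilarity tends to 0 on equivalent pairs and to infinity on the others. Put each series with the first earlier one for which this product is at most 1, and open a new cluster if there is none. This gives (d), which implies (a). ■

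## 5. Applications to ergodic processes

### 5.1 Frequency-typical sequences

Let $\nu_n(\mathbf x,B)$ be the frequency of a cell $B$ among the windows of the first $n$ entries of $\mathbf x$, taken to be 0 if the depth of $B$ exceeds $n$. Call $\mathbf x$ *frequency-typical* for $\rho$ if $\nu_n(\mathbf x,B)\to\rho(B)$ for every cell. This is the only property of the sample paths that Khaleghi et al. use when $\kappa$ is known. We can describe all targets for which it suffices.

**Corollary 15** *Let $(Z,\sim)$ be a problem about stationary ergodic distributions. Consistent clustering of all their frequency-typical sequences is possible offline if and only if $E$ is closed. In that case it is also possible online.*

**Proof** If $E$ is closed, put
$$D_n(\mathbf x,\mathbf y)=\inf_{\rho\sim\rho'}\sum_{i\le n}2^{-i}\big(|\nu_n(\mathbf x,B_i)-\rho(B_i)|+|\nu_n(\mathbf y,B_i)-\rho'(B_i)|\big).$$
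This converges to the distance between the true pair of distributions and $E$. It is therefore vanishing, and both algorithms apply.

For the converse, note that the frequency-typical sequences form an analytic set on which the limiting distribution is a Borel function. They thus define a pathwise problem. For $R\subset Z^2$, let $R^*$ be the set of pairs of sequences typical for a pair in $R$. We claim that if $R^*$ is relatively $F_\sigma$, then $R$ is open.

Suppose instead that $R^*=\bigcup_kR^*_k$ with each $R_k^*$ closed, and that pairs $(\rho_k,\rho_k')\notin R$ converge to $(\rho,\rho')\in R$. Choose $(\mathbf x^k,\mathbf y^k)$ typical for $(\rho_k,\rho_k')$. Choose $m_k\ge1$ such that, from length $m_k$ on, their frequencies of $B_1,\dots,B_k$ are within $1/k$ of the limits.

Concatenate initial blocks of these pairs, of lengths $n_k\ge\max\{m_k,km_{k+1}\}$, chosen recursively as follows. The first $k-1$ blocks followed by all of $(\mathbf x^k,\mathbf y^k)$ form a typical pair outside $R_k^*$. So we can take $n_k$ large enough that no continuation of the first $k$ blocks lies in $R_k^*$.

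The frequencies in the complete blocks converge to those of $(\rho,\rho')$. An incomplete last block is either accurate or of negligible relative length, and the block boundaries are negligible. The concatenation is therefore typical for $(\rho,\rho')$ but lies in no $R_k^*$. This contradiction proves the claim.

By Theorem 10, offline solvability now implies that $E$ is open or closed. An open equivalence relation is also closed, since its complement is a union of products of open classes. ■

### 5.2 Offline but not online

The synthetic data of Khaleghi et al. come from rotations. Let $\rho_\alpha$ be the distribution of
$$X_i=\lfloor2(r+i\alpha)\rfloor\bmod2,$$
with $r$ uniform on $[0,1]$. Let $Z$ consist of the $\rho_\alpha$ with irrational $\alpha\in(0,1/2)$. These processes are stationary ergodic.

Keeping every $k$th entry turns $\rho_\alpha$ into $\rho_{k\alpha}$. Declare two processes equivalent if they agree after suitable subsamplings, as two recordings of one motion at different frame rates would. Explicitly,
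$$\rho_\alpha\sim\rho_\beta\iff k\alpha\equiv\pm l\beta\pmod1\ \text{ for some integers }k,l\ge1.$$

**Corollary 16** *Rotations can be clustered up to sampling rate offline, with strong consistency under arbitrary dependence. No online algorithm is weakly consistent, for any schedule, even for independent series and $\kappa=2$.*

**Proof** The map $\alpha\mapsto\rho_\alpha$ is continuous on $[0,1/2]$, and it is injective because $\rho_\alpha(X_1\ne X_2)=2\alpha$. It is therefore a uniformly continuous embedding. The number of changes of symbol among $n$ entries differs from $2(n-1)\alpha$ by less than 1, so the problem is regular. The relation is $F_\sigma$, and Theorem 10 gives the first statement.

Each class $K$ is countable. It is also dense, since it is invariant under rational translations within $(0,1/2)$. By the Baire category theorem, $K$ is not $G_\delta$. Lemma 2 gives a continuous $\rho':\mathcal C\to Z$ with $\rho'(a)\in K$ exactly when $a\in Q$. Take $\rho(a)$ to be a constant member of $K$. Case 1 in the proof of Theorem 11 then gives the second statement. ■

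Here a diverging dissimilarity can be written down, in the spirit of Cover's (1973) test for rationality. Take estimates $\hat\alpha,\hat\beta$ accurate to within $1/n$. Let $D_n$ be the least $k+l$ for which $k\hat\alpha+l\hat\beta$ or $k\hat\alpha-l\hat\beta$ is within $(k+l)/n$ of an integer.

Corollary 16 shows that no general reduction turns consistent offline algorithms into consistent online ones.

### 5.3 Two clusters but not three

**Corollary 17** *There is a regular problem about stationary ergodic processes that is solvable offline for $\kappa=2$ and every $N$, but has no weakly consistent algorithm for four independent series in three clusters.*

**Proof** Consider the i.i.d. processes on $\{2,3,\dots\}$, grouped by the support of their marginal. This problem is regular. Its relation is $G_\delta$, being the intersection over all symbols of the condition that the two probabilities are both zero or both positive.

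The relation is not $F_\sigma$. Indeed, the class of full support is a dense $G_\delta$ set with dense complement in the Polish space of these processes, so it is not $F_\sigma$ by the Baire category theorem.

Take the disjoint union of this problem with that of Corollary 16. The first symbol reveals which part a series comes from, so the union is regular. For $\kappa=2$, split the series by alphabet if both alphabets occur, and otherwise use the algorithm for the part that occurs.

The combined relation is neither $F_\sigma$ nor $G_\delta$. By Theorem 10, some case with $N\le4$ is unsolvable. The cases $\kappa=1$ and $\kappa=N$ are trivial, which leaves $N=4$, $\kappa=3$. ■

In particular, the number four in Theorem 10 cannot be lowered.

## 6. Discussion

For regular problems, a known number of clusters makes a one-sided pairwise statistic sufficient, and no more elaborate method solves a further problem. Either side will do offline. Online, as soon as one class can imitate another, only the vanishing kind will. Three questions remain.

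**Exceptional sets.** For non-regular problems, Theorem 10 gives a necessary condition for any consistent offline algorithm. It yields a dissimilarity when the algorithm succeeds on a system of typical paths, as in Remark 6. We have not shown that almost sure offline consistency alone yields one, since the exceptional set of one series might depend on the distributions of the others. Modes of consistency can differ for general ergodic classes (Yao, 2026). Online, Theorem 13 settles the question for problems that allow transients.

**Metrics and computation.** Our dissimilarities need not satisfy the triangle inequality, and the offline extraction is not constructive. It would be useful to know when they can be chosen to be efficiently computable pseudometrics of the same kind.

**Two clusters.** By Theorem 10, a regular problem that is solvable offline for up to three clusters is solvable for any number. By Corollary 17, the problems solvable for two clusters form a strictly larger family, which remains to be characterized.
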